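# Uniform Confidence Band Narrower than Root-n for Optimal Transport Map on One-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how narrow a uniform confidence band for a one-dimensional optimal transport (OT) map can be when the map is smooth and the unknown densities are rough. Existing bands have width of order $n^{-1/2}$. Suppose that the map has Hölder smoothness $s>1$ and that the source density has exact Hölder regularity $\beta\in(0,1)$. We show that the order $n^{-1/2}$ can be improved if and only if $s>\max\{\beta+1,\,3\beta-1/2\}$, and that the improvement is then polynomial. We find the optimal width up to constants for $\beta\ne1/4$, and up to a logarithm for $\beta=1/4$. For example, it is $n^{-5/8}\sqrt{\log n}$ when $s=2$ and $\beta=1/2$. One band attains these widths for all $\beta$, and its coverage requires neither smoothness nor roughness of the densities. The proof combines local conservation of mass with an alignment of the fine structures of the two samples.

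## 1. Introduction

Let $P$ and $Q$ be distributions on $\mathbb R$, with $P$ continuous. The Monge problem
$$\min_{T:\,T_\sharp P=Q}\int|x-T(x)|^2\,dP(x)$$
is solved by the OT map $T_0=F_Q^{-1}\circ F_P$. We ask how narrow a uniform confidence band for $T_0$ can be, given $n$ observations from each distribution.

Ponnoprat, Okano and Imaizumi [20] construct a band from kernel-smoothed distribution functions, assuming that the densities $f_P,f_Q$ belong to $C^\beta$. The exponent $\beta$ determines their bandwidth, yet the width of their band is of order $n^{-1/2}$ for every $\beta$. Since this is the parametric rate, it may seem that nothing is left to gain.

Their assumption gives $T_0\in C^{\beta+1}$, because $T_0'=f_P/(f_Q\circ T_0)$. However, the map can be much smoother than this. A smooth recalibration or growth law moves the irregularities of a population without creating new ones. These irregularities then appear in both samples, and their displacement carries information about $T_0$. Can this information narrow the band, although the irregularities are unknown and the map is infinite-dimensional?

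We answer this question as follows.

- We construct a band that is valid for every bounded density that is bounded below near the region of interest. Its width is always $O(n^{-1/2})$. For rough densities and sufficiently smooth maps it is polynomially narrower, without knowledge of $\beta$.
- We prove a matching lower bound, which also gives the minimax rate for estimating $T_0$ in the uniform norm. For $\beta<3/4$, the exponent jumps at $s=\beta+1$: an arbitrarily small excess of smoothness raises it from $1/2$ to at least $3/(4\beta+3)$.

The main technical point is that, on a suitably short window, the plausible maps can be reduced to polynomially many candidates. Conservation of mass allows such windows to be longer than smoothness alone would permit. The candidates are then compared through the difference of two kernel-smoothed distribution functions. This difference measures the smoothing bias that is made negligible in [20].

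### 1.1 Related Studies

Bands for $F_Q^{-1}\circ F_P$ go back to Doksum and Sievers [8], and [7] surveys the limit theory for OT maps. In dimension one, these works and [20] operate at the scale $n^{-1/2}$. The minimax theory for smooth OT maps [12, 18] gives the same scale, up to logarithms. Its lower bounds use smooth source densities, so they do not conflict with our results.

It is classical that a finite-dimensional shift of a known irregular function can be estimated faster than $n^{-1/2}$ [13, 2]. The closest result with an unknown function is due to Koike [15]. He obtains the rate $n^{-3/4}$ for a small constant lag between two Brownian motions observed with noise, which agrees with our exponent for $\beta=1/2$ as $s\to\infty$. Recovering a deformation from a random texture is studied in [5, 1] under stationarity assumptions. Here the map is nonparametric, no stochastic model is placed on the density, and the error is uniform.

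Adaptive bands for densities usually need self-similarity for their coverage [17, 10]. Our roughness condition is of that type, but it is used only for the width. Among our tools, pairwise tests on a net follow Le Cam and Birgé [4], and sample splitting for quadratic functionals follows [3]. The lower bound uses random signs as in [14] and a product argument as in [16].

### 1.2 Notation

We write $\|u\|_I=\sup_I|u|$ and $\operatorname{osc}_Iu=\sup_Iu-\inf_Iu$. The norm $\|u\|_{C^t}$ is the sum of the uniform norms of the derivatives of orders $0,\dots,\lceil t\rceil-1$ and the Hölder seminorm of the last one, with exponent $t-\lceil t\rceil+1$. For an interval $I$, let $I_h=\{x:[x-2h,x+2h]\subset I\}$. A *dyadic* number is an integer power of $2$. Positive constants $c,C$ may change from line to line.

### 1.3 Paper Organization

Section 2 states the problem and Section 3 constructs the band. Section 4 gives the theorems and outlines their proofs. Section 5 treats an example, and Section 6 concludes. Full proofs are in the appendices.

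## 2. Problem Setting

### 2.1 Smooth Transport of an Unknown Density

We observe independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q=(T_0)_\sharp P$. For unequal sample sizes, the upper bounds hold with the smaller size and the lower bound with the larger. Fix known constants $s>1$, $L\ge2$ and $M\ge4$, and put $r=\lceil s\rceil-1$.

**Assumption 1.** $T_0$ belongs to the set $\mathcal T$ of maps $T:\mathbb R\to\mathbb R$ with $T'\ge1/L$ and $\|T'\|_{C^{s-1}}\le L$.

**Assumption 2.** $P$ has a density $f$ with $f\le M$ on $\mathbb R$ and $f\ge1/M$ on $[-1,2]$.

### 2.2 Width of Confidence Band

A band is a family $\mathcal C=\{[\underline c(x),\overline c(x)]:x\in[0,1]\}$, and its width is $|\mathcal C|=\|\overline c-\underline c\|_{[0,1]}$. We require simultaneous coverage at level $1-\alpha$ under Assumptions 1 and 2. We evaluate the width on the following classes.

**Definition 1.** For $\beta\in(0,1)$ and $H\ge2$, let $\mathcal R(\beta,H)$ consist of the distributions that satisfy Assumption 2 and
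$$H^{-1}|J|^\beta\le\operatorname{osc}_Jf\le H|J|^\beta\tag{1}$$
for all intervals $J\subset[0,1]$. The larger class $\mathcal R_n(\beta,H)$ requires (1) only for $|J|\ge n^{-2}$.

## 3. Methodology

We take three disjoint groups of $N=\lfloor n/3\rfloor$ pairs $(X_i,Y_i)$. A pilot group proposes candidates, and the other two groups compare them. The constants $C_1,C_2,C_3$ below are fixed in Appendix B. They depend only on $s,L,M$ and the kernel.

### 3.1 Local Candidates for OT Map

Let $\tilde F_P,\tilde F_Q$ be the pilot empirical distribution functions, and put $\tilde G_S=\tilde F_Q\circ S-\tilde F_P$. Let $\mathcal S_0$ be the set of $S\in\mathcal T$ such that, for all $x,y\in[0,1]$,
$$|\tilde G_S(x)|\le C_1\sqrt{\frac{\log n}n},\qquad|\tilde G_S(x)-\tilde G_S(y)|\le C_1\Big(\sqrt{\frac{|x-y|\log n}n}+\frac{\log n}n\Big).\tag{2}$$

For each dyadic tolerance $\varepsilon\in[n^{-2},\sqrt{\log n/n}]$, define
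$$\ell=\ell(\varepsilon)=\max\{n\varepsilon^2/\log n,\ \varepsilon^{1/s}\}\le1.$$
Cover $[0,1]$ by at most $2/\ell$ closed subintervals $I$ of length $\ell$, called windows. Using only the pilot group, choose a maximal set $\mathcal N(\varepsilon,I)\subset\mathcal S_0$ whose pairwise $\|\cdot\|_I$-distances exceed $C_2\varepsilon$. Its members are the candidates.

### 3.2 Kernel Comparison of Candidates

Let $K$ be a smooth kernel supported in $[-1,1]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j\le r$. With $\overline K(u)=\int_{-\infty}^uK$, define
$$\psi(u)=\overline K(2u)-\overline K(u),\qquad\Psi_h\mu(x)=\int\psi\Big(\frac{x-y}h\Big)\,d\mu(y).$$
Thus $\Psi_h\mu$ is the difference of the smoothed distribution functions of $\mu$ at bandwidths $h/2$ and $h$. The function $\psi$ is supported in $[-1,1]$. Integration by parts shows that its moments of orders $0,\dots,r-1$ vanish.

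Fix $(\varepsilon,I)$. A bandwidth $h$ is *admissible* if it is dyadic and $LC_2\varepsilon\le h\le\ell/8$. Let $Q_S$ be the law of $S^{-1}(Y_1)$. We measure the misfit of $S$ by
$$d_S=\Psi_h(Q_S-P),\qquad D_h(S)=\|d_S\|_{L^2(I_h)}^2.$$
We measure the irregularity of $P$ by $E_h=\|e_h\|^2_{L^2(I_h\times[-2,2])}$, where
$$e_h(x,t)=P\big((x-2h,x+th]\big)-\tfrac{t+2}4\,P\big((x-2h,x+2h]\big).$$

Let superscripts $(1)$ and $(2)$ denote empirical versions from the two remaining groups. Unbiased estimators of $D_h(S)-D_h(S')$ and $E_h$ are
$$\widehat D_h(S,S')=\big\langle d_S^{(1)}-d_{S'}^{(1)},\ d_S^{(2)}+d_{S'}^{(2)}\big\rangle,\qquad\widehat E_h=\big\langle e_h^{(1)},e_h^{(2)}\big\rangle.$$
Their noise level is described by
$$\nu_h(t)=\frac{t\sqrt{h\ell\log n}}n+\frac{h^2\log n}n+\frac{h\log^2n}{n^2}.$$

We *reject* $S\in\mathcal N(\varepsilon,I)$ if, for some $S'\in\mathcal N(\varepsilon,I)$ and some admissible $h$,
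$$\widehat D_h(S,S')>C_3\Big\{(\varepsilon/h)^2\max(\widehat E_h,0)+\ell h^{2s}+\nu_h\big(\varepsilon+\|S-S'\|_I\big)\Big\}.\tag{3}$$

**Remark 1** (Pairwise comparison). Estimating $D_h(S)$ alone would incur the noise $\nu_h(h)$. Comparing two nearby candidates reduces it to $\nu_h(\|S-S'\|_I)$, which is what yields the optimal width when $\beta>1/4$.

### 3.3 Construction of Confidence Band

Let $\widehat{\mathcal S}$ consist of all $U\in\mathcal S_0$ with the following two properties.

1. For every $(\varepsilon,I)$, some unrejected $S\in\mathcal N(\varepsilon,I)$ satisfies $\|U-S\|_I\le C_2\varepsilon$.
2. The full-sample empirical distribution functions satisfy $\|\widehat F_Q\circ U-\widehat F_P\|_{[0,1]}\le\sqrt{2\log(8/\alpha)/n}$.

The band is
$$\mathcal C_n(x)=\Big[\inf_{U\in\widehat{\mathcal S}}U(x),\ \sup_{U\in\widehat{\mathcal S}}U(x)\Big],\qquad x\in[0,1],$$
with $\mathcal C_n(x)=\mathbb R$ if $\widehat{\mathcal S}$ is empty.

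## 4. Theoretical Result

### 4.1 Validity and Optimal Width

**Theorem 1** (Validity). *There are $n_0$ and $C$, depending only on $s,L,M,K,\alpha$, such that the following holds under Assumptions 1 and 2 for $n\ge n_0$. On an event of probability at least $1-\alpha$, we have $T_0(x)\in\mathcal C_n(x)$ for all $x\in[0,1]$, and $|\mathcal C_n|\le Cn^{-1/2}$.*

To state the width, let
$$\rho_n(p,q)=\min\Big\{\Big(\frac{\log^2n}{n^{p+1}}\Big)^{1/(q+2)},\ \Big(\frac{\log n}{n^p}\Big)^{1/(q+1/s)}\Big\}.$$
This is the solution $\delta$ of $\ell(\delta)n^p\delta^q=\log n$. Put $s_*=\max\{\beta+1,\,3\beta-1/2\}$ and
$$\delta_n=\begin{cases}n^{-1/2},&s\le s_*,\\[2pt]\rho_n(2,\,4\beta+1),&s>s_*,\ \beta\le1/4,\\[2pt]\max\Big\{\rho_n\big(\tfrac3{2\beta+1},\,2\big),\ \rho_n\big(2,\,2+\tfrac{4\beta-1}{s-\beta}\big)\Big\},&s>s_*,\ \beta>1/4.\end{cases}\tag{4}$$
When $s>s_*$, every pair $(p,q)$ in (4) satisfies $(p+1)/(q+2)>1/2$. Hence $n^{-2}\le\delta_n\le n^{-1/2-c}$ for large $n$.

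**Theorem 2** (Adaptive width). *For each $\beta\in(0,1)$ there is $C=C(s,\beta,L,M,K,\alpha)$ such that, if $T_0\in\mathcal T$ and $P\in\mathcal R_n(\beta,H)$, then on the event of Theorem 1,*
$$|\mathcal C_n|\le H^C\delta_n.$$

**Theorem 3** (Lower bound). *Let $\beta\in(0,1)$, $H\ge H_0(s,\beta)$ and $\pi<1/2$. Put $\delta_n'=\delta_n$ if $\beta\ne1/4$, and $\delta_n'=\delta_n/\log n$ if $\beta=1/4$. There is $c>0$ such that, for large $n$,*
$$\inf_{\widehat T}\ \sup_{P\in\mathcal R(\beta,H),\,T_0\in\mathcal T}\mathbb P\big(\|\widehat T-T_0\|_{[0,1]}\ge c\delta_n'\big)\ge\pi.$$

Apply Theorem 3 to the midpoint of any band that has coverage $1-\alpha$ on this class. It follows that the band has width at least $2c\delta_n'$ with worst-case probability at least $\pi-\alpha$. Thus, for $\beta\ne1/4$ and $\alpha<1/2$, $\delta_n$ is both the optimal width and the minimax rate of estimation in the uniform norm.

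**Remark 2** (Smooth densities). Suppose that $f$ is Lipschitz on $[0,1]$ and $T_0$ is the identity. Perturbing $T_0$ by a smooth bump of height $\theta n^{-1/2}$ changes $f_Q$ uniformly by $O(\theta n^{-1/2})$. The laws of the samples are then at Hellinger distance $O(\theta)$. So no value of $s$ gives an improvement at such a density.

### 4.2 Proof Outline

On a window of length $\ell$, smoothness determines $T_0$ up to $r+1$ parameters and an error $\ell^s$. Conservation of mass determines it up to one parameter and an error $\sqrt{\ell\log n/n}$. The length $\ell(\varepsilon)$ is the largest for which one of these errors is at most $\varepsilon$.

A candidate that is displaced by $\delta\lesssim h$ has misfit of order $\ell\delta^2h^{2\beta}$. The variation of the map itself can produce a misfit $\ell h^{2s}$, so only bandwidths $h\lesssim\delta^{1/(s-\beta)}$ are useful. The misfit dominates the noise when
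$$\mathcal I(\ell,\delta,h)=\frac{\ell\delta^2}{\log n}\min\{nh^{2\beta-2},\ n^2h^{4\beta-1}\}$$
is large. The rate (4) is the point at which this first becomes possible.

**Lemma 4.** *Let $s>s_*$ and $h_0=\delta_n^{1/(s-\beta)}$. For large $n$,*
$$\max_{\delta_n\le h\le h_0}\mathcal I(\ell(\delta_n),\delta_n,h)=1,\qquad n\delta_n^{2\beta+1}\le n^{-c},\qquad\ell(\delta_n)\le n^{-c}.$$

For the lower bound, we use a random density with independent details at all scales. We let the perturbed map depend on this density, so that the details coarser than $h_0$ do not move at all. The motion of the finer details is then shown to be undetectable, one scale at a time.

## 5. Example

For $\beta=1/2$, formula (4) gives $\delta_n=n^{-\gamma}$ up to logarithms, with the following exponents.

| Smoothness of the map | Exponent $\gamma$ |
|---|---|
| $1<s\le3/2$ | $1/2$ |
| $3/2<s\le7/4$ | $(6s-3)/(8s-2)$ |
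| $7/4\le s\le5/2$ | $5/8$ |
| $s\ge5/2$ | $3s/(4s+2)$ |

The exponent jumps from $1/2$ to $3/5$ at $s=3/2$. On the plateau at $5/8$, the window length is set by conservation of mass, and extra smoothness does not help.

For a concrete case, suppose that Assumption 2 holds and that $\log f$ on $[0,1]$ is a Brownian path plus a constant. Lévy's modulus of continuity and the modulus of non-differentiability [6] give, for almost every path,
$$c\sqrt{|J|/\log(2/|J|)}\le\operatorname{osc}_Jf\le C\sqrt{|J|\log(2/|J|)}.$$
Hence $P\in\mathcal R_n(1/2,C\sqrt{\log n})$. For $s=2$, Theorem 2 gives width at most $n^{-5/8}$ times a power of $\log n$.

## 6. Conclusion

Rough densities allow an entire smooth OT map to be located more precisely than $n^{-1/2}$, with no loss of coverage at other densities. The gain requires a known smoothness bound on the map, which [20] does not need. Our construction settles the statistical rate but is not designed for computation, and its constants are not optimized. An efficient implementation and the exact logarithmic factor at $\beta=1/4$ remain open.

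## Appendix A. Mathematical Tools

### A.1 Hölder Calculus

We use the following standard facts [11, Appendix A]. Hölder norms are logarithmically convex in the exponent, up to constants, and
$$\|uv\|_{C^t}\le C\big(\|u\|_{C^t}\|v\|_\infty+\|u\|_\infty\|v\|_{C^t}\big).\tag{5}$$
Compositions and inverses of maps in $\mathcal T$ have derivatives bounded in $C^{s-1}$ by a constant. If $\|R'-1\|_{C^{s-1}}\le1/2$, then $\|(R^{-1})'-1\|_{C^{s-1}}\le C\|R'-1\|_{C^{s-1}}$.

Finally, if $\|g'\|_{C^{s-1}}\le C$, then Taylor's formula and the equivalence of norms on polynomials give
$$\|g'\|_I\le C\big(\|g\|_I/t+t^{s-1}\big),\qquad0<t\le|I|.\tag{6}$$

### A.2 Inner Products of Sample Means

**Lemma 5.** *Let $A(Z),B(Z)$ be random functions on a measure space of mass at most $C\ell$, with $|A|\le C\min(1,t/h)$ and $|B|\le C$. Suppose that each realization vanishes outside a set of measure $Ch$, and that at each point each function is nonzero with probability at most $Ch$. Let $a,b$ be their means, and let $\hat a,\hat b$ be averages over two independent samples of size $N$. For every $k$, with probability at least $1-n^{-k}$,*
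$$|\langle\hat a,\hat b\rangle-\langle a,b\rangle|\le\tfrac14\big(\|a\|_2^2+\|b\|_2^2\big)+C_k\nu_h(t).$$

*Proof.* Put $m=\min(1,t/h)$. We have $\|A-a\|_2\le Cm\sqrt h$. By the Cauchy–Schwarz inequality,
$$\mathbb E\langle A,\varphi\rangle^2\le Cm^2h\,\mathbb E\int_{\{A\ne0\}}\varphi^2\le Cm^2h^2\|\varphi\|_2^2.$$
So the covariance operator $\Sigma_A$ has norm at most $Cm^2h^2$, and its trace is at most $Cm^2h\ell$. The same bounds hold for $B$ with $m=1$.

Let $z$ be a large multiple of $\log n$. By Bernstein's inequality, with probability at least $1-4e^{-z}$,
$$|\langle\hat a-a,b\rangle|+|\langle a,\hat b-b\rangle|\le C(\|a\|_2+\|b\|_2)\big(h\sqrt{z/n}+\sqrt h\,z/n\big).$$
This is at most $\frac14(\|a\|_2^2+\|b\|_2^2)+C_k\nu_h(0)$.

The remaining term $\langle\hat a-a,\hat b-b\rangle$ is a decoupled U-statistic. Its kernel $\chi=\langle A(Z)-a,B(Z')-b\rangle$ is bounded and centered in each argument. By [9, Section 3], with probability at least $1-Ce^{-z}$ its absolute value is at most
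$$C\Big\{\frac{\sigma\sqrt z}N+\frac{\|\chi\|_{L^2\to L^2}\,z}N+\sigma_\infty\Big(\frac zN\Big)^{3/2}+\frac{\|\chi\|_\infty z^2}{N^2}\Big\}.$$
Here $\sigma^2=\mathbb E\chi^2$, and $\sigma_\infty^2$ bounds the conditional second moment given either argument. In our case,
$$\sigma^2=\operatorname{tr}(\Sigma_A\Sigma_B)\le Cm^2h^3\ell,\quad\|\chi\|_{L^2\to L^2}\le Ch^2,\quad\sigma_\infty^2\le Ch^3,\quad\|\chi\|_\infty\le Ch.$$
After these substitutions, the third term is the geometric mean of the second and the fourth. The total is at most $C_k\nu_h(t)$. ∎

### A.3 Mixtures of Poisson Processes

Let $d_H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. For probability measures, $d_H^2$ is jointly convex and subadditive over products, and $d_H$ dominates the total variation distance. If $\Pi_\mu$ is the law of the Poisson process with intensity $\mu$, then $d_H(\Pi_\mu,\Pi_{\mu'})\le d_H(\mu,\mu')$.

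**Lemma 6.** *Let $\mu$ have finite mass $|\mu|$. Suppose that $\int u\,d\mu=\int v\,d\mu=0$ and $|u|,|v|\le a\le1/2$. With $\mathbb M_u=\frac12(\Pi_{(1+u)\mu}+\Pi_{(1-u)\mu})$,*
$$d_H^2(\mathbb M_u,\mathbb M_v)\le C\min(1,a^2|\mu|)\,\|u-v\|_{L^2(\mu)}^2.$$

*Proof.* Convexity gives the bound $\|u-v\|^2$, so we may assume $a^2|\mu|\le1$. At a configuration $(x_i)$ of $\#$ points, the density of $\mathbb M_u$ with respect to $\Pi_\mu$ is
$$Z_u=\tfrac12\Big(\prod(1+u(x_i))+\prod(1-u(x_i))\Big)\ge\varrho^{-\#},\qquad\varrho=(1-a^2)^{-1/2}\le1+a^2.$$
The identity $\mathbb E\prod G(x_i)=\exp\int(G-1)\,d\mu$ gives $\mathbb E[\varrho^{\#}Z_uZ_v]=e^{(\varrho-1)|\mu|}\cosh(\varrho\langle u,v\rangle)$. Therefore
$$d_H^2(\mathbb M_u,\mathbb M_v)\le\mathbb E\big[\varrho^{\#}(Z_u-Z_v)^2\big]\le e\sum_{k=2,4,\dots}\frac{\varrho^k}{k!}\|u^{\otimes k}-v^{\otimes k}\|^2.$$
Telescoping gives $\|u^{\otimes k}-v^{\otimes k}\|^2\le k^2(a^2|\mu|)^{k-1}\|u-v\|^2$, which finishes the proof. ∎

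## Appendix B. Full Proof of Theorem 1

For $S\in\mathcal T$, write $V=S^{-1}\circ T_0$ and $g=V-\mathrm{id}$. Then $Q_S=V_\sharp P$, and $|g|$ is pointwise within a factor $L$ of $|S-T_0|$. With $K_h=h^{-1}K(\cdot/h)$, put
$$u_h=(\Psi_hP)'=K_{h/2}*f-K_h*f.$$

**Lemma 7.** *If $\|g\|_I\le\Delta\le h$ and $x\in I_h$, then*
$$|d_S(x)|\le C(\Delta/h)\|e_h(x,\cdot)\|_2+Ch^s,\tag{7}$$
$$|d_S(x)+g(x)u_h(x)|\le C\big(\Delta^2/h+h\|g'\|_I\big)\operatorname{osc}_{[x-2h,x+2h]}f+Ch^s.\tag{8}$$

*Proof.* We have $d_S(x)=\int\chi f$, where $\chi(y)=\psi((x-V(y))/h)-\psi((x-y)/h)$. Since $V$ is increasing, $\chi$ vanishes outside $(x-2h,x+2h)$. The vanishing moments of $\psi$ give
$$\int\chi=\int\psi\Big(\frac{x-z}h\Big)(V^{-1})'(z)\,dz=O(h^s).$$

Let $\bar f\le M$ be the mean of $f$ on $[x-2h,x+2h]$. The primitive of $f-\bar f$ there is $y\mapsto e_h(x,(y-x)/h)$. Integration by parts yields
$$\Big|\int\chi(f-\bar f)\Big|\le2h\|\chi'\|_\infty\|e_h(x,\cdot)\|_2.$$
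By (6) with $t=h$,
$$h\|\chi'\|_\infty\le C(\Delta/h+\|g'\|_I)\le C(\Delta/h+h^{s-1}).$$
Since $\|e_h(x,\cdot)\|_2\le Ch$, this proves (7).

Next let $\tilde\chi(y)=\chi(y)+g(x)h^{-1}\psi'((x-y)/h)$. Then $\int\tilde\chi=O(h^s)$, and Taylor's formula gives $|\tilde\chi|\le C(\Delta^2/h^2+\|g'\|_I)$. The left side of (8) equals $|\int\tilde\chi f|$. Writing $f=f(x)+(f-f(x))$ proves (8). ∎

We prove Theorem 1 in four steps.

**Step 1. Control the pilot group.** Apply Bernstein's inequality to the intervals whose endpoints are $i/n$-quantiles, and use monotonicity. With probability at least $1-n^{-2}$, every interval $J$ satisfies
$$|\tilde P(J)-P(J)|\le C\big(\sqrt{P(J)\log n/n}+\log n/n\big),$$
and the same holds for $Q$. Moreover, $P(J)\le M|J|$ and $Q(S(J))\le ML^2|J|$ for all $S\in\mathcal T$.

Choose $C_1\ge1$ large. On this event, $T_0\in\mathcal S_0$. Also, for every $S\in\mathcal S_0$, the function
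$$G_S=F_Q\circ S-F_P=F_P\circ T_0^{-1}\circ S-F_P$$
satisfies (2) with $2C_1$ in place of $C_1$. For large $n$ we have $\|G_S\|_{[0,1]}<1/M$, so $T_0^{-1}\circ S$ maps $[0,1]$ into $[-1,2]$. Thus, on $[0,1]$,
$$(LM)^{-1}|S-S'|\le|G_S-G_{S'}|\le LM|S-S'|,\qquad S,S'\in\mathcal S_0.\tag{9}$$

**Step 2. Count the candidates.** Set $C_2=10C_1LM$, and let $x_I$ be the left endpoint of $I$.

Suppose first that $\ell=n\varepsilon^2/\log n$. Since $\ell\ge\varepsilon$, we have $\log n/n\le\varepsilon$, and hence
$$\operatorname{osc}_IG_S\le4C_1\varepsilon,\qquad S\in\mathcal S_0.\tag{10}$$
If $|G_S(x_I)-G_{S'}(x_I)|\le\varepsilon$, then (9) gives $\|S-S'\|_I\le C_2\varepsilon$. So there are at most $C/\varepsilon$ candidates.

Otherwise $\ell^s=\varepsilon$. On $I$, each $S$ is then within $L\varepsilon$ of its Taylor polynomial of degree $r$ at $x_I$. For $S\in\mathcal S_0$, the coefficients range over a cube of bounded side. Two maps whose coefficients differ by at most $\varepsilon/(r+1)$ are within $(2L+1)\varepsilon\le C_2\varepsilon$ on $I$. So there are at most $C\varepsilon^{-r-1}$ candidates.

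Consequently, the number of tuples $(\varepsilon,I,h,S,S')$ is at most $n^C$.

**Step 3. Control the comparisons.** Condition on the pilot group. For $x\in I_h$, the difference
$$\psi\big((x-S^{-1}(y))/h\big)-\psi\big((x-S'^{-1}(y))/h\big)$$
vanishes unless one of the two preimages of $y$ lies in $I$. In that case the preimages differ by at most $L\|S-S'\|_I$. The difference is therefore bounded by $C\min(1,\|S-S'\|_I/h)$.

The measures $P$ and $Q_S$ have bounded densities, so Lemma 5 applies to $\widehat D_h$ with $t=\|S-S'\|_I$. It also applies to $\widehat E_h$ with $t=h$. By a union bound, with probability at least $1-1/n$, Step 1 holds and all tuples satisfy
$$\big|\widehat D_h(S,S')-D_h(S)+D_h(S')\big|\le\tfrac12\big(D_h(S)+D_h(S')\big)+C\nu_h(\|S-S'\|_I),\tag{11}$$
$$|\widehat E_h-E_h|\le\tfrac12E_h+C\nu_h(h).\tag{12}$$

We intersect this event with the event that both full-sample empirical distribution functions have uniform error at most $\sqrt{\log(8/\alpha)/(2n)}$. The inequality $\mathbb P(\|\widehat F-F\|_\infty>t)\le2e^{-2nt^2}$ of [19] shows that the intersection has probability at least $1-\alpha/2-1/n\ge1-\alpha$. This is the event of the theorem.

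**Step 4. Show that $T_0$ is retained.** For each $(\varepsilon,I)$, maximality gives a candidate $S^\circ$ with $\|S^\circ-T_0\|_I\le C_2\varepsilon$. By (7), every admissible $h$ satisfies
$$D_h(S^\circ)\le C\{(\varepsilon/h)^2E_h+\ell h^{2s}\}.\tag{13}$$
By (11), $\widehat D_h(S^\circ,S')\le\frac32D_h(S^\circ)+C\nu_h(\|S^\circ-S'\|_I)$. By (12), $E_h\le2\widehat E_h+C\nu_h(h)$. Finally, $(\varepsilon/h)^2\nu_h(h)\le\nu_h(\varepsilon)$. Hence (3) fails for $S^\circ$ when $C_3$ is large, and $T_0\in\widehat{\mathcal S}$.

Every $U\in\widehat{\mathcal S}$ has $\|G_U\|_{[0,1]}\le Cn^{-1/2}$ by the second defining property. Now (9) gives $|\mathcal C_n|\le Cn^{-1/2}$. ∎

## Appendix C. Full Proof of Theorem 2

The case $s\le s_*$ follows from Theorem 1, so assume $s>s_*$. We write $a\preceq b$ for $a\le H^Cb$, where $C$ depends only on $s,\beta,L,M,K,\alpha$. Since $H\ge2$, this notation also absorbs multiplicative constants.

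*Proof of Lemma 4.* Write $\delta=\delta_n$, $\ell=\ell(\delta)$ and $\mathcal I(h)=\mathcal I(\ell,\delta,h)$.

If $\beta\le1/4$, then $\mathcal I$ is nonincreasing, and $\mathcal I(\delta)\le\ell n^2\delta^{4\beta+1}/\log n=1$.

If $\beta>1/4$, then $\mathcal I$ increases up to $h_*=n^{-1/(2\beta+1)}$ and decreases afterwards. Its maximum on $(0,h_0]$ is attained at $\min(h_*,h_0)$. By (4), this maximum equals
$$\frac\ell{\log n}\min\big\{n^{3/(2\beta+1)}\delta^2,\ n^2\delta^{2+(4\beta-1)/(s-\beta)}\big\}=1.$$

In both cases $\mathcal I(\delta)\le1$. With $z=n\delta^{2\beta+1}$, this says that $\min(z,z^2)\le\delta\log n/\ell\le\delta^{1-1/s}\log n$. Hence $z\le n^{-c}$ and $\delta<h_*$. It follows that $\mathcal I(\delta)=1$ in the first case, and that the maximizer is at least $\delta$ in the second. The bound on $\ell$ follows from $\delta\le n^{-1/2-c}$. ∎

The next lemma shows that the kernel detects the roughness in (1).

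**Lemma 8.** *Let $P\in\mathcal R_n(\beta,H)$. There is a dyadic $\Lambda\ge2$ with $\Lambda\preceq1$ and the following property. If $h_1\ge\Lambda n^{-2}$ is dyadic and $J\subset[0,1]$ is an interval with $|J|\ge7\Lambda h_1$, then some dyadic $h\in[h_1/\Lambda,\Lambda h_1]$ satisfies*
$$\int_{J_h}u_h^2\succeq|J|h^{2\beta}.$$

*Proof.* Take a subinterval of $J$ of length $7\Lambda h_1$, and let $A$ be its central interval of length $h_1$. Summing over dyadic $h\in[h_1/\Lambda,\Lambda h_1]$ gives
$$f=K_{\Lambda h_1}*f+\sum_hu_h+\big(f-K_{h_1/(2\Lambda)}*f\big).$$
The upper bound in (1) gives $|(K_t*f)'|\le CHt^{\beta-1}$ and $|f-K_t*f|\le CHt^\beta$ at the scales involved. So the first and last terms have total oscillation at most $CH(\Lambda^{\beta-1}+\Lambda^{-\beta})h_1^\beta$ on $A$. Choose $\Lambda\preceq1$ to make this at most $h_1^\beta/(2H)$.

The lower bound in (1) now gives $h$ and $x\in A$ with $|u_h(x)|\succeq h^\beta$. Since $|u_h'|\le CHh^{\beta-1}$ on $[x-h,x+h]$, we obtain $\int_{x-h}^{x+h}u_h^2\succeq h^{2\beta+1}$. This range of integration lies in $J_h$ and in the chosen subinterval.

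There are at least $|J|/(14\Lambda h_1)$ disjoint subintervals of this kind. One value of $h$ serves a fraction at least $1/(2\log_2\Lambda+1)$ of them. ∎

We prove Theorem 2 on the event of Theorem 1. Let $\eta=H^{-C'}$ with $C'$ large. No constant implicit in $\preceq$ below depends on $C'$. We may assume that $n$ exceeds a sufficiently large fixed power of $1/\eta$, since otherwise $|\mathcal C_n|\le C\le Cn^2\delta_n$ proves the claim.

Suppose that some $U\in\widehat{\mathcal S}$ has
$$\Delta:=\|U-T_0\|_{[0,1]}\ge2\eta^{-4s-1}\delta_n.$$
We derive a contradiction in four steps. Recall that $\Delta\le Cn^{-1/2}$.

**Step 1. Find a displaced candidate.** Choose a dyadic $\varepsilon\in(\eta\Delta/2,\eta\Delta]$. It is one of the tolerances of Section 3.1, and
$$\ell=\ell(\varepsilon)\ge(\varepsilon/\delta_n)^{1/s}\ell(\delta_n)\ge\eta^{-4}\ell(\delta_n).\tag{14}$$
Let $I$ be a window containing a maximizer of $|U-T_0|$. Some unrejected candidate $S$ is within $C_2\varepsilon$ of $U$ on $I$. Thus $\Delta/2\le\|S-T_0\|_I\le2\Delta$.

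Let $g$ correspond to $S$ as in Appendix B. We claim that $|g|\ge c\Delta$ on an interval $J\subset I$ with $|J|\ge c\ell$. If $\ell^s=\varepsilon$, this holds because (6) gives $\|g'\|_I\le C\Delta/\ell$. Otherwise, (9) and (10) give it with $J=I$.

**Step 2. Choose the bandwidth.** Let $h_n$ be a maximizer in Lemma 4. Let $h_1$ be the smallest dyadic number that is at least $\max(h_n,\Delta/\eta)$.

We have $h_n^{s-\beta}\le\delta_n\le\eta\Delta$. Since $s-\beta>1$ and $n$ is large, we also have $(\Delta/\eta)^{s-\beta}\le\eta\Delta$. Therefore $h_1^{s-\beta}\le C\varepsilon$. Using again that $n$ is large,
$$h_1\le C\varepsilon^{1/s}h_1^{\beta/s}\le\eta\varepsilon^{1/s}\le\eta\ell.$$
Lemma 8 thus applies to $J$. The resulting $h$ satisfies
$$\Delta/h\preceq\eta,\qquad h^{s-\beta}\preceq\eta\Delta,\qquad h\preceq\eta\varepsilon^{1/s}.\tag{15}$$
For small $\eta$, this $h$ is admissible and $\|g\|_I\le2L\Delta\le h\le\varepsilon^{1/s}$.

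Moreover, $h\succeq h_n$. Since $\delta_n\le h_n$, we also have $\Delta/h\succeq\min(\Delta/h_n,\eta)\ge\eta\delta_n/h_n$. Together with (14) and Lemma 4, these give
$$\mathcal I(\ell,\Delta,h)=\frac\ell{\log n}\Big(\frac\Delta h\Big)^2nh^{2\beta}\min(1,nh^{2\beta+1})\succeq\eta^{-2}.\tag{16}$$

**Step 3. Bound the misfit from below.** Put $\Gamma=\ell\Delta^2h^{2\beta}$. By (6) with $t=\varepsilon^{1/s}$ and by (15), $h\|g'\|_I\preceq\eta\Delta$. Hence (8), (1) and (15) give
$$|d_S+gu_h|\preceq\eta\Delta h^\beta\quad\text{on }I_h.$$
By Step 1 and Lemma 8, $\int_{J_h}g^2u_h^2\succeq\Gamma$. For small $\eta$ we conclude that $D_h(S)\succeq\Gamma$.

**Step 4. Show that $S$ is rejected.** By (1), $|e_h|\le CHh^{1+\beta}$, so $(\varepsilon/h)^2E_h\preceq\eta^2\Gamma$. By (15), $\ell h^{2s}\preceq\eta^2\Gamma$. So the candidate $S^\circ$ in (13) has $D_h(S^\circ)\preceq\eta^2\Gamma$. Also $\|S-S^\circ\|_I\le3\Delta$.

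Write $\mathcal I=\mathcal I(\ell,\Delta,h)$. Since $h\le\varepsilon^{1/s}$, we have $h^{2\beta}\log n\le C$. Then (16) gives
$$\nu_h(\Delta)/\Gamma\le\mathcal I^{-1/2}+\mathcal I^{-1}+\mathcal I^{-1}h^{2\beta}\log n\preceq\eta.$$
By (12), the right side of (3) with $S'=S^\circ$ is therefore $\preceq\eta\Gamma$. By (11), its left side is at least
$$\tfrac12D_h(S)-\tfrac32D_h(S^\circ)-C\nu_h(\Delta)\succeq\Gamma.$$
For $C'$ large, $S$ is rejected, which is a contradiction. Hence $|\mathcal C_n|\le4\eta^{-4s-1}\delta_n$. ∎

## Appendix D. Full Proof of Theorem 3

The proof has five steps. Throughout, $\delta=\theta\delta_n$ with a small $\theta\in(0,1)$, and constants do not depend on $\theta$.

**Step 1. Construct a random rough density.** Let $\phi$ be smooth and supported in $[1/4,3/4]$, with $\int\phi=0$ and $\|\phi\|_\infty=1$. Fix a large integer $\lambda$ and then a small $\kappa>0$. With independent uniform signs $\xi_{jk}$, define
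$$f=\tfrac13\mathbf 1_{[-1,2]}+\sum_{j\ge0}\sum_{k=0}^{\lambda^j-1}\xi_{jk}\phi_{jk},\qquad\phi_{jk}(x)=\kappa\lambda^{-j\beta}\phi(\lambda^jx-k).$$
We call $[k\lambda^{-j},(k+1)\lambda^{-j})$ a cell of level $j$. Take $\kappa\sum_j\lambda^{-j\beta}\le1/24$. Then $f$ is a density with $1/4\le f\le1/2$ on $[-1,2]$. On $[0,1]$,
$$|f(x)-f(y)|\le\kappa\sum_j\lambda^{-j\beta}\min\big(2,\|\phi'\|_\infty\lambda^j|x-y|\big)\le C\kappa|x-y|^\beta.$$

On a cell of length $h$, its own term oscillates by at least $\kappa h^\beta$. All other levels together oscillate there by at most
$$\kappa h^\beta\Big(\frac{\|\phi'\|_\infty}{\lambda^{1-\beta}-1}+\frac2{\lambda^\beta-1}\Big)\le\frac{\kappa h^\beta}2$$
when $\lambda$ is large. Every interval $J\subset[0,1]$ contains a cell of length at least $|J|/(3\lambda)$. So every choice of signs gives a member of $\mathcal R(\beta,H_0)$ for some $H_0$.

**Step 2. Construct the maps.** Put $h_0=\delta_n^{1/(s-\beta)}$ if $s>\beta+1$, and $h_0=0$ otherwise. Call level $j$ *coarse* if $\lambda^{-j}>h_0$, and *fine* otherwise. Let $f^c$ be $f$ without its fine levels, and let $F^c$ be its distribution function.

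We divide part of $[0,1]$ into windows and blocks.

- If $s\le s_*$, put $\ell=\ell'=1$ and $W=B=1$. The interval $[0,1]$ is the only window and the only block.
- If $s>s_*$, put $\ell=\ell(\delta_n)$, $B=\lceil\log n\rceil$ and $W=\lceil n^\tau\rceil$. Take $W$ disjoint windows, each made of $B$ consecutive blocks of length $\ell'\in[\ell/B,2\ell/B]$. Each block is a union of cells of the first fine level, which is possible because $h_0/\ell\le h_0^{\beta/s}$. By Lemma 4, we can fix $\tau>0$ so small that $2W\ell\le1$ and $WBn\delta_n^{2\beta+1}\to0$.

Let $x_i$ be the centers of the windows. Let $b_0$ be smooth and supported in $[-1/4,1/4]$, with $0\le b_0\le b_0(0)=1$. For $\omega\in\{0,1\}^W$, define
$$b(x)=\delta\sum_i\omega_i\,b_0\Big(\frac{x-x_i}\ell\Big),\qquad R=(F^c)^{-1}\circ(F^c+b)$$
on $[0,1]$, and extend $R$ by the identity. Then $2b\le R-\mathrm{id}\le4b$. We show that $\|R'-1\|_{C^{s-1}}$ is small, so that $T=R^{-1}\in\mathcal T$ and $1/2\le T'\le2$.

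If $s\le\beta+1$, then $f^c=f$ and $R'-1=(f-f\circ R+b')/(f\circ R)$. Its $C^\beta$-norm is at most $C(\kappa+\delta)$, which suffices.

If $s>\beta+1$, put $\Phi=(F^c)^{-1}$. Then $R-\mathrm{id}=b\zeta$, where $\zeta=\int_0^1\Phi'(F^c+tb)\,dt$. For $k\ge1$,
$$|(f^c)^{(k)}|+|(1/f^c)^{(k)}|\le C_kh_0^{\beta-k},\qquad|(F^c+tb)^{(k)}|\le C_kh_0^{1-k}.$$
The second bound uses $\delta\le h_0\le\ell$.

Suppose that an outer function has $k$-th derivatives $O(h_0^{\beta-k})$ and an inner function has $k$-th derivatives $O(h_0^{1-k})$, for $k\ge1$. By Faà di Bruno's formula, their composition has $k$-th derivatives $O(h_0^{\beta-k})$. Apply this inductively to $\Phi'=(1/f^c)\circ\Phi$, and then to $\zeta$. It gives $|\zeta^{(k)}|\le C_kh_0^{\beta-k}$ for $k\ge1$. By interpolation, $\|\zeta\|_{C^s}\le Ch_0^{\beta-s}$ on $[0,1]$. Since $|\zeta|\le4$, (5) and the product rule yield
$$\|R-\mathrm{id}\|_{C^s}\le C\delta(\ell^{-s}+h_0^{\beta-s})\le C\theta,\qquad\|R'-1\|_\infty\le C\delta/h_0.\tag{17}$$

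In both cases, $T(x_i)=x_i$ if $\omega_i=0$. If $\omega_i=1$, then
$$x_i-T(x_i)=T(R(x_i))-T(x_i)\ge\delta.$$
So any estimator with uniform error below $\delta/2$ recovers $\omega$.

The density of $Q=T_\sharp P$ is
$$f_Q=(f\circ R)R'=f^c+b'+\sum_{j\text{ fine}}\sum_k\xi_{jk}\phi_{jk}^R,\qquad\phi_{jk}^R=(\phi_{jk}\circ R)R'.$$
Each $\phi^R_{jk}$ has integral zero and is bounded by $2\|\phi_{jk}\|_\infty$.

**Step 3. Reduce to independent blocks.** Let $\omega$ be uniform and independent of the signs. We give the observer the coarse signs, together with independent Poisson processes with intensities $2nf$ and $2nf_Q$. With probability tending to one, these contain the original samples. So it suffices to bound the probability of recovering $\omega$ in this experiment.

We have $|T-\mathrm{id}|\le4\delta$. If a cell has length at least $16\delta$, then $\phi_{jk}^R$ is therefore supported in that cell.

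When $s>s_*$, we delete from $f_Q$ the terms of all cells that have length below $16\delta$ and distance at most $4\delta$ from an endpoint of a block. The deleted function is $O(\delta^\beta)$ and is supported on a set of measure $O(WB\delta)$. The squared Hellinger cost is $O(WBn\delta^{2\beta+1})=o(1)$, uniformly in $\xi$ and $\omega$. No deletion is needed when $s\le s_*$.

Now each fine sign in a block affects only that block, in both processes. Given the coarse signs and $\omega$, the blocks are independent. The law in window $i$ depends on $\omega$ only through $\omega_i$, and the data outside the windows carry no information about $\omega$.

**Step 4. Bound the distance in one block.** Let $d$ be the Hellinger distance between the laws of a block under $\omega_i=0$ and $\omega_i=1$, averaged over the fine signs. We pass from one law to the other by changing the second intensity in stages. First we add $b'$. Then we replace $\phi_{jk}$ by $\phi_{jk}^R$, one fine level at a time. All intermediate intensities lie between $n/3$ and $n$, and they converge uniformly.

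Adding $b'$ has squared Hellinger cost at most $Cn\ell'\delta^2/\ell^2\le C\theta^2$.

Consider a fine level with cell length $h$, and let $d_h$ be the cost of its replacement. By convexity, we may condition on the signs of all terms that are not being replaced. The laws then factor over at most $\ell'/h$ sets, each carrying one sign. We apply Lemma 6 on each set, taking $\mu$ to be the intensity without the term of that sign. In every application, $|\mu|\le Cnh$ and we can take $a=12\kappa h^\beta\le1/2$.

- If $h\ge16\delta$, the set consists of two copies of the cell, one in each process. By (17), $|\phi_{jk}^R-\phi_{jk}|\le Ch^\beta\delta/h$. Hence $\|u-v\|_{L^2(\mu)}^2\le Cnh^{2\beta+1}(\delta/h)^2$.
- If $h<16\delta$, we make two changes. First we remove the terms $\phi_{jk}$ from the second process, using two copies of each cell $A$. Then we insert the terms $\phi_{jk}^R$, using $A$ in the first process and $T(A)$ in the second. In each change the sets are disjoint, and $\|u-v\|_{L^2(\mu)}^2\le Cnh^{2\beta+1}$.

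In both cases,
$$d_h^2\le C\ell'\,nh^{2\beta}\min(1,nh^{2\beta+1})\min(1,\delta/h)^2.\tag{18}$$
The triangle inequality gives $d\le C\theta+\sum_hd_h$.

*Suppose that $s\le s_*$.* If $s\le\beta+1$, there are no fine levels. Otherwise $\beta+1<s\le3\beta-1/2$, which implies $\beta>3/4$ and $nh_0^{4\beta-1}\le1$. Then (18) gives $d_h^2\le C\theta^2(h/h_0)^{4\beta-1}$. In either case, $d\le C\theta$.

*Suppose that $s>s_*$.* For $\delta_n\le h\le h_0$, (18) reads $d_h^2\le C\theta^2\mathcal I(\ell,\delta_n,h)$. By Lemma 4, $\mathcal I\le1$ on this range. If $\beta\ne1/4$, then $\mathcal I$ is the minimum of two nonconstant powers of $h$, so these levels contribute at most $C\theta$ to the sum. If $\beta=1/4$, they contribute at most $C\theta\log n$.

For $h<\delta_n$, the bound $\mathcal I(\ell,\delta_n,\delta_n)\le1$ gives
$$d_h\le C(h/\delta_n)^\beta\min(1,\theta\delta_n/h).$$
These levels contribute at most $C\theta^\beta$.

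In all cases we can make $d\le d_0$, for any prescribed $d_0\in(0,1)$, by taking $\theta$ to be a small constant. When $\beta=1/4$ and $s>s_*$, we take a small constant divided by $\log n$.

**Step 5. Conclude.** If $s\le s_*$, the single bit $\omega$ is recovered with probability at most $(1+d_0)/2$. This is below $1-\pi$ for small $d_0$.

If $s>s_*$, the Hellinger affinity between the two laws of a window is at least $(1-d_0^2/2)^B$. By Le Cam's inequality, the Bayes error for $\omega_i$ is at least
$$\tfrac14(1-d_0^2/2)^{2B}\ge\tfrac14n^{-\tau/2}$$
for small $d_0$. Given the coarse signs, the windows and their bits are independent, so the Bayes rule decides each bit separately. It recovers all of $\omega$ with probability at most $(1-n^{-\tau/2}/4)^W\to0$.

In both cases, for large $n$, every estimator has uniform error at least $\delta/2$ with prior-averaged probability at least $\pi$. ∎
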